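# Self-Organized Crossing by Coin Tossing on Closed and Open Grids of Unsignalized Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that unsignalized intersections can organize traffic without a timetable, a platoon controller, or messages between intersections. When two vehicles claim the same crossing time, a fair coin picks the winner, and the losing road queues for an unclaimed time. We analyze this rule for first-order point vehicles on two families of one-way roads, with integer data and path-independent travel times. Grids of eastbound and northbound streets are the main example. On closed roads of a common length, the vehicles almost surely reach constant speed in finite time, from every safe state, exactly when no intersection is overloaded. With $n$ vehicles and at most $N$ roads per family, the expected number of conflicts is at most $nN/2$, and this is attained. On the open $N\times N$ grid, for every arrival pattern, the expected number of conflicts per passage is at most $(1+o(1))/\ln N$. A variant of the rule allows real-valued data and closed paths with any number of uneven intersections. It works up to half occupancy, under a parity condition that a bounded retiming of each block always achieves.

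## I. Introduction

Automated vehicles can in principle cross one another's paths without braking. In a network this is hard to arrange, because a correction made at one intersection changes the arrivals at the next. The basic question is whether such corrections die out. Earlier answers fall into three groups.

**(i)** Scheduling methods supply the coordination. Polling gives safety and delay guarantees at an isolated intersection [2]. Rhythmic control imposes a conflict-free timetable on a grid [3], and in [4] the vehicles agree on a rhythm by exchanging phases.

**(ii)** Platoon feedback can stabilize a crossing pattern. Hu, Pei, Ahmed and Jayawardhana [1] study an odd number of vehicles on a closed path with one central intersection. They give a local convergence analysis near the evenly spaced platoon, and they leave uneven intersections, multiple intersections and open paths as future work.

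**(iii)** Self-organization relies on the conflicts alone. Simulations of the Biham–Middleton–Levine (BML) automaton on the $N\times N$ torus reach free flow at low density [5], [9]. Related stripe patterns on open grids have been studied numerically and in mean-field theory [10]. The rigorous results establish jamming at high density [6], free flow for fewer than $N/2$ cars [7], and self-organization at a single junction [8]. We know of no earlier proof, for a yielding rule of this kind, that free flow emerges at positive density on a growing two-dimensional grid.

The difficulty is that resolving one conflict can create several others. Our starting point is the barrier term of [1], which gives two conflicting vehicles opposite corrections. We impose this symmetry in distribution, both when a vehicle gives up a crossing time and when its road receives a new one. The imbalance between the two directions then has zero drift, while every conflict adds to its variance. Since the imbalance is bounded, conflicts must become rare.

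*Contribution:* For point vehicles, and under the assumptions of Section II-D, we prove the following.

1. On closed two-family networks with integer data and path-independent travel times, coin tossing reaches smooth crossing at every load for which any controller can. The bound on the number of conflicts is sharp.
2. On open networks of the same kind, effective resistances bound the conflicts for arbitrary demand. The conflict rate therefore vanishes on large grids, and on connected planar networks with long, equally loaded roads.
3. A second coin rule reaches smooth crossing on all closed networks that satisfy a parity condition, up to half occupancy and without integrality.

Several ingredients are borrowed. Fair tie-breaking appears in Model II of [5], and our labels are the time-corrected diagonals of [7]. Keeping a successful slot and moving to an idle one after a collision is a medium-access idea [11]. The variance count is familiar from the voter model [12]. The obstruction to a bounded planar flow with noisy divergence underlies [13], and is related to [14]. What is new is a crossing rule to which these arguments apply exactly, despite queues and feedback.

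A timetable performs better when the demand is known and a time origin is shared. Our point is that neither is necessary. Also, our queues do not spill back and our rule differs from that of BML, so the BML free-flow conjecture is not settled here.

*Notation:* $\mathbb E$ denotes expectation over the coins, $\mathbb Z_L=\mathbb Z/L\mathbb Z$, and $H_r=\sum_{k=1}^r1/k$.

## II. Preliminary

### A. Road Networks

A network consists of finitely many one-way roads, either all closed or all open. Each road meets at least one intersection. An intersection $v\in V$ has two *approaches*, which may lie on the same road. Each approach has a stop line, where a half-open conflict zone of length 1 begins.

A *block* is the part of a road between consecutive stop lines. An open road also has an entry block and an exit block. All blocks have length at least 4.

### B. Multi-Vehicle Systems

There are $n$ vehicles, each staying on its own road. As in [1], they are points with first-order dynamics
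$$\dot\theta_i=u_i,\qquad 0<u_i\le1,$$
where $\theta_i$ is the position along the road and 1 is the cruise speed.

A *passage* is one vehicle crossing one intersection. A vehicle's *claim* is the time at which it would reach the next stop line by cruising from the previous one, or from its starting point.

### C. Safe and Smooth Crossing

**Definition 1.** The objectives are:

- **P1 (Lane safety).** Vehicles on a road keep their order and have positive gaps.
- **P2 (Intersection safety).** The two conflict zones of an intersection together never contain more than one vehicle.
- **P3 (Smooth crossing).** There is a finite $T$ such that $u_i(t)=1$ for all $i$ and all $t>T$.

Unlike [1], we do not require equal spacing. Objective P3 concerns closed networks. On open networks, new vehicles bring new conflicts, and we measure the number of conflicts per passage.

### D. Problem Formulation

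**Problem 1.** Find a rule, using at each intersection only the claims made there, that ensures P1–P2, achieves P3 on closed networks, and makes conflicts rare on large open networks.

**Assumption 1 (Level two-family network).** The roads form two families, A and B, and each intersection joins an A-road to a B-road. Block lengths are integers, and there is $\varphi:V\to\mathbb Z$ with the following property.

- In the open case, each block from $v$ to $w$ has length $\varphi(w)-\varphi(v)$.
- In the closed case, all roads have length $L$, and the same equation holds modulo $L$.

A grid of eastbound and northbound streets, with arbitrary integer spacings, satisfies this with $\varphi(x,y)=x+y$. So does its wrapped version on an $L\times L$ torus.

**Assumption 2 (Integer data).** In the closed case, the vehicles start at time 0 at integer distances from the stop lines, in a state satisfying P1–P2. In the open case, finitely many vehicles enter at arbitrary integer times, at most one per road at each time.

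The second rule needs neither of these assumptions. It uses the following one.

**Assumption 3 (Parity).** All roads are closed. Each approach has a value $\psi\in\mathbb R/2\mathbb Z$. The two values at an intersection differ by 1, and $\psi$ increases along each block by the length of that block. Initially, gaps on each road are at least 1, and cruising would satisfy P2 during $[0,2]$.

**Remark 1.** Every closed network can be retimed to meet the condition on $\psi$. Assign the values 0 and 1 at each intersection, and increase each block's nominal travel time by less than 2. Smoothness then refers to this fixed speed profile, as it refers to the phase parametrization in [1].

## III. Controller Design and Imbalance Dynamics

### A. Equilibrium Existence

Under Assumption 1, a *slot* is a pair $(v,t)$ with $t\in\mathbb Z$. Its *label* is $t-\varphi(v)$, read modulo $L$ in the closed case. All claims of a cruising vehicle have the same label. Let $n_A(v)$ and $n_B(v)$ be the numbers of vehicles on the two roads through $v$.

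**Lemma 1.** *A closed network satisfying Assumption 1 admits a safe motion at cruise speed if and only if*
$$n_A(v)+n_B(v)\le L\qquad\text{for all }v\in V.\tag{1}$$

*Proof.* In each period $L$, each of these vehicles occupies $v$ for one time unit, so (1) is necessary. Conversely, give each A-road the labels $1,2,\dots$ and each B-road the labels $L,L-1,\dots$, one per vehicle. By (1), crossing roads share no label. ∎

### B. Distributed Controllers

An intersection issues crossing times, called *grants*, to its approaches. The decision about time $t$ is taken at time $t-1$. All coins are fair and independent.

**Controller 1.** For each integer $t$ (with $t\ge1$ in the closed case):

1. If exactly one road claims $t$, that road is granted $t$.
2. If both roads claim $t$, a coin selects the road that is granted $t$. The other road receives a *ticket*.
3. If neither road claims $t$, the oldest outstanding ticket, if there is one, is *redeemed*: its road is granted $t$.

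This rule knows neither the map nor the demand. It is invariant under time shifts and remembers nothing once its tickets are redeemed.

**Controller 2.** Each claim $a$ is entered as a pending *request* for time $a$, at time $\max(a-3,0)$. Requests earlier than 1 are granted at once. For each real $t\ge1$:

1. If one approach has a request for $t$ and the other has one in $[t,t+1)$, a coin selects a winner. The losing request is replaced by a ticket dated $w+1$, where $w$ is the time of the winning request.
2. A remaining request for $t$ is granted.
3. The tickets dated $t+1$ are examined in turn. A ticket becomes a request for $t+1$ if its own approach has no request in $(t,t+2)$. Otherwise its date increases by 2.

For both controllers, a *conflict* is an occasion on which a coin is tossed. Let $K_v$ be the total number of conflicts at $v$, and let $K=\sum_vK_v$.

Grants belong to approaches, so there is no overtaking. The $k$th vehicle on an approach has claim $a_k$ and uses the $k$th grant $g_k$. Put $f(z)=-z$ for $z\le-1$ and $f(z)=e^{-1-z}$ for $z>-1$. The vehicle's distance to the stop line is
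$$d_k(t)=\begin{cases}f(t-a_k),&t\le g_k-1,\\ (g_k-t)\,f(g_k-1-a_k),&g_k-1\le t\le g_k.\end{cases}\tag{2}$$

**Lemma 2.** *Controller 1 under Assumptions 1–2, and Controller 2 under Assumption 3, ensure P1–P2 and $0<u_i\le1$. A vehicle with $g_k=a_k$ does not slow down.*

*Proof.* We first check that grants at an intersection are at least 1 apart. This is immediate for Controller 1.

For Controller 2, argue by induction in time. Claims on an approach inherit their spacing from upstream grants or from the initial state, and step 3 preserves this spacing among requests. Suppose the two approaches have requests for $t$ and $t'$, with $1\le t\le t'<t+1$. Both have been entered when $t$ is decided, so they cannot both be granted. Assumption 3 covers $t<1$.

Vehicles traverse conflict zones at unit speed, so P2 follows.

Each grant descends from a distinct claim that is no later. Hence $g_k\ge a_k$, and (2) gives speeds in $(0,1]$, equal to 1 when $g_k=a_k$. Since $1-z\le e^{-z}$ and $g_{k+1}-1\ge g_k$, consecutive vehicles on a block satisfy
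$$d_k(t)\le f(t-a_k)<f(t-a_{k+1})=d_{k+1}(t),\qquad t\le g_k.$$
This proves P1. ∎

### C. Imbalance Dynamics

Consider Controller 1. At a slot $(v,t)$, let $x,y\in\{0,1\}$ indicate the claims of the A-road and the B-road, and let $x',y'$ indicate their grants. Define
$$Z(v,t)=(x'-y')-(x-y).$$
Attach a coin $\xi(v,t)\in\{\pm1\}$ to every slot, with $+1$ meaning that A wins. Then
$$Z(v,t)=I_0\,\xi(v,t)-\sum_{d\ge1}I_d\,\xi(v,t-d).\tag{3}$$
Here $I_0$ indicates a conflict at $(v,t)$, and $I_d$ indicates that $(v,t)$ redeems the ticket issued at $(v,t-d)$. In particular, $Z^2$ is the indicator of a conflict or a redemption.

Tickets are redeemed by age, whoever owns them. Therefore **the indicators $I_d$ depend only on the claims at $v$ up to time $t$.**

On a closed network, call a vehicle *travelling* after slot $t$ if its current claim is later than $t$. For $s\in\mathbb Z_L$, let $m_s(t)$ be the number of travelling A-vehicles with label $s$, minus the corresponding number of B-vehicles. A grant produces a downstream claim with the same label, so
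$$m_s(t)=m_s(0)+\sum_{\substack{(v,u)\text{ of label }s\\1\le u\le t}}Z(v,u).\tag{4}$$

## IV. Main Results

**Theorem 1 (Closed networks).** *Let a closed network satisfy Assumptions 1–2, with at most $N$ roads in each family. If (1) holds, Controller 1 ensures P1–P2, achieves P3 almost surely, and satisfies*
$$\mathbb EK\le\frac12\Big(nN-\sum_{s}m_s(0)^2\Big),\qquad \mathbb ET\le nNL.\tag{5}$$
*The first bound is an equality if the network is connected, both families have $N$ roads, and (1) is tight everywhere. If (1) fails, no controller achieves P1–P3.*

On the $N\times N$ torus grid, one lap of the fleet consists of $nN$ passages. The expected number of conflicts over all time is thus at most half the number of passages in a single lap.

For an open network, let $P$ be the total number of passages. A *walk* follows blocks in their direction and may change road at an intersection. A *unit flow from $v$* is a real function $\vartheta$ on blocks, with net outflow 1 at $v$ and 0 at every other intersection. Let $R_v$ be the minimum of $\sum_e\vartheta(e)^2$ over unit flows supported on the blocks that walks from $v$ can use. This is the effective resistance from $v$ to the exits through the downstream network.

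**Theorem 2 (Open networks).** *Let an open network satisfy Assumptions 1–2. For every arrival pattern, Controller 1 ensures P1–P2 and*
$$\sum_{v\in V}R_v\,\mathbb EK_v\le \frac P2.\tag{6}$$
*This has two consequences.*

*(a) On a grid of $N\ge3$ eastbound and $N$ northbound streets,*
$$\frac{\mathbb EK}{P}\le\frac1{\ln N-2\ln\ln N}+\frac1{\ln^2N}.\tag{7}$$

*(b) For every $\varepsilon>0$ there is $m$ with the following property. Suppose that the graph of intersections and blocks is connected and planar, that $|V|$ is at least $m$ times the number of roads, and that no road carries more than $k$ vehicles. Then $\mathbb EK\le\varepsilon k|V|$.*

If every road carries $k$ vehicles, then $P=2k|V|$, so (b) also bounds the conflicts per passage. Random demand independent of the coins is covered by conditioning.

**Remark 2.** Theorem 2 counts conflicts. If a losing vehicle can wait in a lay-by and keep its own ticket, the claims and grants are unchanged, and exactly $K$ passages involve slowing down. On a single lane, a ticket also delays followers, and we do not bound their number.

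**Theorem 3 (General closed paths).** *Let Assumption 3 hold, and let each road carry at most half as many vehicles as its length. Then Controller 2 ensures P1–P2, achieves P3 almost surely, and satisfies $\mathbb EK\le n(n-1)/2$, whatever the number of intersections.*

We establish the necessary lemmas first and assemble the three proofs at the end of the section.

### A. Orthogonality of the Increments

On a closed network, the effect of a coin can travel around a loop and return. The next two lemmas show that it returns too late to bias (4).

**Lemma 3.** *On a closed network under Assumptions 1–2 and (1), every ticket is redeemed at most $L-1$ slots after its issue, for every outcome of the coins.*

*Proof.* Suppose that a ticket issued at $(v,t)$ is outstanding after slot $t+L-1$. Then all the slots $t,\dots,t+L-1$ at $v$ were granted. A vehicle needs at least time $L$ to return. These grants therefore went to $L$ distinct vehicles, whose next claims at $v$ are at least $t+L$.

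The outstanding ticket means that some vehicle with a claim at most $t+L-1$ is still waiting at $v$. Hence $n_A(v)+n_B(v)\ge L+1$, contradicting (1). ∎

**Lemma 4.** *Let Assumptions 1–2 hold. Assume (1) in the closed case, and put $L=\infty$ in the open case.*

1. *If a bounded random variable $F$ is unchanged by reversing any one coin $\xi(v,t-d)$ with $0\le d<L$, then $\mathbb E[Z(v,t)F]=0$.*
2. *The variables $Z$ at distinct slots with the same label have mean zero and are orthogonal.*

*Proof.* Let $\ell(v,w)$ be the length of a shortest nonempty walk from $v$ to $w$, or $\infty$ if there is none. A grant depends only on the claims and coins at its intersection up to its own time. A claim is either initial data or an upstream grant shifted by a block length. By induction in time, reversing $\xi(v,t_0)$ does not change the claims at $w$ for times earlier than $t_0+\ell(v,w)$.

Let $(w,u)$ have the same label as $(v,t)$, with $u\le t$. We assert that
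$$\text{reversing }\xi(v,t-d),\ 0\le d<L,\text{ changes no claim at }w\text{ up to time }u.\tag{8}$$
In the open case, $\varphi(w)-\varphi(v)=u-t\le0$, so $\ell(v,w)=\infty$. In the closed case, a finite $\ell(v,w)$ is positive and congruent to $u-t\le0$ modulo $L$. Thus $\ell(v,w)\ge u-t+L$, and $t-d+\ell(v,w)>u$. This proves (8).

By Lemma 3, only terms with $d<L$ occur in (3). In the open case the sum is finite because the demand is finite. Taking $(w,u)=(v,t)$ in (8) shows that $I_d$ is unchanged by reversing $\xi(v,t-d)$. This reversal preserves the law of the coins and changes the sign of $I_d\,\xi(v,t-d)F$. Each such term has mean zero, which proves part 1.

Taking $F=1$ gives $\mathbb EZ(v,t)=0$. Now let $(w,u)\ne(v,t)$ be as above, and take $F=Z(w,u)$. This variable depends only on the claims and coins at $w$ up to time $u$. The claims are unchanged by (8). The reversed coin is not among these coins, because $w=v$ forces $u\le t-L<t-d$. Part 1 now gives orthogonality. ∎

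### B. Convergence on Closed Networks

**Lemma 5.** *Under the hypotheses of Theorem 1, including (1), objective P3 holds almost surely, and (5) holds with the stated equality case.*

*Proof.* **Step 1: Counting conflicts.** Let $J(t)$ be the number of conflicts and redemptions up to slot $t$. By (4) and Lemma 4,
$$\mathbb E\sum_sm_s(t)^2=\sum_sm_s(0)^2+\mathbb EJ(t).\tag{9}$$
Extend $\varphi$ along each road with unit slope, modulo $L$. A travelling vehicle with label $s$ is at the unique point of its road where $\varphi\equiv t-s$. Each road therefore has at most one such vehicle. It follows that $|m_s|\le N$ and
$$\sum_sm_s^2\le N\sum_s|m_s|\le nN.$$
Every ticket is redeemed, so $J(t)$ increases to $2K$. Monotone convergence gives the first bound in (5).

**Step 2: Finite settling time.** Suppose that a window $(jL,(j+1)L]$ contains no conflict and no redemption. By Lemma 3, no ticket is outstanding at its start. Every vehicle then cruises through a full lap, and the state repeats. So P3 holds from time $jL$.

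At most $2K$ windows precede the first such window. Hence we can take $T\le2KL$, which gives P3 and the second bound.

**Step 3: Equality.** If (1) is tight, then after time $T$ each label is held by exactly one of any two crossing roads. By connectedness, it is held by all roads of one family and by none of the other. Thus $|m_s|=N$ for every $s$, and $\sum_s|m_s|=n$. Bounded convergence in (9) gives equality. ∎

### C. Conflicts on Open Networks

**Lemma 6.** *Under the hypotheses of Theorem 2, inequality (6) holds.*

*Proof.* Fix a label $s$, and write $Z_v=Z(v,s+\varphi(v))$ and $p_v=\mathbb EZ_v^2$. For a block $e$, let $\eta(e)=1$ if an A-vehicle travels along $e$ with label $s$, let $\eta(e)=-1$ if a B-vehicle does, and let $\eta(e)=0$ otherwise. On an exit block, the label is that of the last grant. The net outflow of $\eta$ at $w$ is exactly $Z_w$.

For $p_v>0$, define
$$\vartheta_v(e)=\mathbb E[Z_v\eta(e)]/p_v.$$
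By Lemma 4, its net outflow at $w$ is $\mathbb E[Z_vZ_w]/p_v$, which is 1 for $w=v$ and 0 otherwise. If no walk from $v$ uses $e$, the coins at $v$ do not affect $\eta(e)$, so $\vartheta_v(e)=0$ by the same lemma. Consequently $\sum_e\vartheta_v(e)^2\ge R_v$.

The variables $Z_v/\sqrt{p_v}$ are orthonormal. For every block, Bessel's inequality gives
$$\sum_{v:\,p_v>0}p_v\,\vartheta_v(e)^2\le\mathbb E\,\eta(e)^2.$$
Sum over the blocks that leave an intersection, which contain the support of every $\vartheta_v$. This yields $\sum_vR_vp_v\le\sum_e\mathbb E\,\eta(e)^2$.

Now sum over $s$. Each conflict has one redemption, so the values $p_v$ add up to $2\mathbb EK_v$. On the right, each passage is counted once. ∎

**Lemma 7.** *Inequality (6) implies parts (a) and (b) of Theorem 2.*

*Proof.* (a) Number the intersections $(i,j)\in\{1,\dots,N\}^2$ in the directions of travel. For $v=(i,j)$, put $r_v=1+\min(N-i,N-j)$. For $1\le k\le r_v$, consider the triangle
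$$\{(i+p,j+q):p,q\ge0,\ p+q<k\}.$$
No walk from $v$ uses a block that enters this triangle from outside. An admissible unit flow therefore sends a total of 1 through the $2k$ blocks that leave it. By Cauchy–Schwarz, these blocks contribute at least $1/(2k)$ to the energy. The sets of blocks are disjoint for different $k$, so $R_v\ge H_{r_v}/2$.

By (6), the intersections with $r_v\ge r$ have at most $P/H_r$ conflicts in expectation. The others lie in the last $r-1$ columns or the last $r-1$ rows. A column has at most one conflict per eastbound vehicle, and a row has at most one per northbound vehicle. Since $P=nN$,
$$\frac{\mathbb EK}{P}\le\frac1{H_r}+\frac{r-1}{N}.$$
Taking $r=\lceil N/\ln^2N\rceil$ and using $H_r\ge\ln r$ gives (7).

(b) We use the theorem of Benjamini and Schramm [15]: every distributional local limit of finite connected planar graphs, with uniformly bounded degrees and uniformly random roots, is almost surely recurrent.

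Suppose that (b) fails for some $\varepsilon$. Take counterexamples in which the number of roads divided by $|V|$ tends to zero. Degrees are at most 4, so a subsequence of the underlying simple graphs has a local limit. This limit is infinite and recurrent. Its resistance from the root to the vertices at distance $\rho$ therefore tends to infinity with $\rho$ [16, Ch. 2].

Given $M$, choose $\rho$ so that this resistance is at least $2M$ with probability greater than $1-1/M$. Parallel blocks occur at most in pairs, so restoring them reduces resistances by a factor of at most 2. Each road has one exit, so the proportion of intersections within distance $\rho$ of an exit block tends to zero.

By Thomson's principle [16, Ch. 2], eventually $R_v\ge M$ at all but $2|V|/M$ intersections. Since $K_v\le k$ and $P\le2k|V|$, inequality (6) gives $\mathbb EK\le3k|V|/M$. This is a contradiction for $M>3/\varepsilon$. ∎

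### D. Closed Paths with Uneven Intersections

**Lemma 8.** *Under the hypotheses of Theorem 3, $\mathbb EK\le n(n-1)/2$, and P3 holds almost surely.*

*Proof.* Follow each initial claim through the requests, tickets, grants and downstream claims that descend from it. This defines $n$ *tokens*, each staying on one road. The *phase* of a token is its date minus the value $\psi$ of its approach, modulo 2.

The phase is unchanged when a token moves to the next intersection, when a ticket is postponed, and when a ticket becomes a request. In a conflict, the two dates differ by less than 1 and the values of $\psi$ differ by 1, so the two phases are different. Afterwards the loser has date $w+1$, and hence the phase of the winner.

Let $S$ count the unordered pairs of tokens with equal phases. If the two phase classes in a conflict have sizes $p$ and $q$, then $S$ changes by $p-q+1$ or by $q-p+1$, with equal probabilities. Its conditional mean increase is 1. Since $0\le S\le\binom n2$, we obtain $\mathbb E\min(K,j)\le\binom n2$ for every $j$. Thus $\mathbb EK\le\binom n2$.

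Almost surely, there is therefore a time after which no coin is tossed and no ticket becomes a request. Suppose that a ticket remains, on a road of length $\Lambda$. By Assumption 3, $\Lambda$ is an even integer.

Consider $\Lambda/2$ successive examinations of this ticket after that time. Each fails because of a request in an open window of length 2. These windows are disjoint and lie in an open interval of length $\Lambda$. Each blocking request is granted, and its token needs at least time $\Lambda$ to return. The road thus has $\Lambda/2$ tokens besides the ticket, contradicting the bound on its load.

Hence no ticket remains. Each claim produces exactly one grant, and every sufficiently late claim is granted unchanged. So $g_k=a_k$ for all large $k$ on every approach, and Lemma 2 gives P3. ∎

*Proof of Theorems 1–3.* Lemma 2 gives safety in all three cases. Theorem 1 follows from Lemmas 1 and 5, Theorem 2 from Lemmas 6 and 7, and Theorem 3 from Lemma 8. ∎

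## V. Examples

**A grid at full capacity.** Take the $N\times N$ torus grid with blocks of length 4, and place a vehicle at every odd distance from the stop lines. Then $n=4N^2$, condition (1) is tight, and every $m_s(0)$ is zero. Theorem 1 gives exactly $\mathbb EK=nN/2=2N^3$.

**Fixed priority.** On the open grid, replace the coin by priority for eastbound streets, and let these carry independent Bernoulli streams of density $\lambda$. These streams are never altered. A northbound claim at a given row is independent of that row's stream, so it meets a conflict with probability $\lambda$ at every row. The decay in (7) is lost.

**The role of Assumption 1.** Neither structural condition can be dropped from Theorem 1. Three pairwise crossing level roads with $L/2$ vehicles each overload no intersection, but they cannot hold pairwise disjoint labels. Next, take a fully loaded $2\times2$ torus grid with no empty road, and move one stop line by one unit along its road. Smooth crossing would force a road's label set to be invariant under a shift by 1, which is impossible.

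**The path of [1].** Take $2q+1\ge5$ vehicles, and let the time unit be half of the desired headway. Both blocks have odd length $2q+1$, so the parity condition holds without retiming, and the road is exactly half occupied. From every initial state allowed by Assumption 3, Controller 2 reaches smooth crossing after at most $q(2q+1)$ conflicts in expectation. The final spacing need not be even.

## VI. Conclusion

For point vehicles on level two-family networks with integer data, a coin and a ticket queue at each intersection are enough to organize the traffic. Closed networks reach smooth crossing at every feasible load, and conflicts become rare on large open grids for every demand. A second rule covers closed paths with uneven and multiple intersections under a parity condition. Finite vehicle length, acceleration limits, single-lane delay on open networks, and the sharpness of the rate $1/\ln N$ remain open.
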